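\documentclass[10pt, leqno]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand\proof{\noindent{\bf Proof. }}
\newcommand\QED{\begin{flushright}{\sc Q.E.D.}\end{flushright}}

\title{On the extent to which subspaces spanned by $\{\pm 1\}$-vectors determine the orientation of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand\refname{\centering \sc References}
\maketitle

\begin{abstract}
M.~Las Vergnas conjectured that the matroid of the vertices of the $n$-cube has only one orientation class. We show that for large $n$ this is true up to an exponentially small error, and that an exponentially small error does occur. More precisely, every orientation can be reoriented to agree with the real one outside a fixed set containing a fraction at most $e^{-cn}$ of the bases. Some orientation, however it is reoriented, disagrees with the real one on a fraction at least $(1/4-o(1))^n$ of the bases. The number $\Omega_n$ of orientation classes satisfies
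$$\log_2\log_2\Omega_n=n^2-n\log_2 n+O(n)\quad\mbox{as}\quad n\to\infty .$$
\end{abstract}

\section{Introduction.}

Let $E_n=\{(1,x_1,\ldots,x_n)\mid x_i=\pm1\}\subset\R^{n+1}$. The {\it cube matroid} $Q_n$ is the matroid of linear dependence on $E_n$. Its flats correspond to the subspaces spanned by $\{\pm1\}$-vectors.

By T.~Zaslavsky's formula \cite{Zas}, $Q_n$ determines the number $P(2,n)$ of threshold functions. Estimates of $P(2,n)$ therefore go through the question, arising from \cite{KaSo}, of whether random $\{\pm1\}$-vectors have a further $\{\pm1\}$-vector in their span. This question was studied by A.~M.~Odlyzko \cite{Odl}, by J.~Kahn, J.~Koml\'os and E.~Szemer\'edi \cite{KKS}, and by A.~A.~Irmatov \cite{Ir}, whose paper is our starting point. X.~Xie \cite{Xie}, who reports unresolved issues in the argument of \cite{Ir}, has proved that almost every hyperplane of $Q_n$ has exactly $n$ points and that $P(2,n)\sim2\binom{2^n-1}{n}$. Our proofs do not depend on these results.

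Here we ask whether the subspaces also determine on which side of each hyperplane each vertex lies. An alternating map $\chi:E_n^{n+1}\to\{0,\pm1\}$ is a {\it chirotope} if its support is the set of bases of a matroid and, for all $F\in E_n^{n-1}$ and $p,q,x,y\in E_n$, the numbers
\begin{equation}\label{GP}
\chi(F,p,q)\chi(F,x,y),\quad-\chi(F,p,x)\chi(F,q,y),\quad\chi(F,p,y)\chi(F,q,x)
\end{equation}
all vanish or include both signs (\cite{OM}, Theorem 3.6.2). If that matroid is $Q_n$, then $\chi$ is an {\it orientation} of $Q_n$. The real orientation is $\chi_0=\sgn\det$. The {\it class} of $\chi$ consists of the maps $\pm\epsilon(b_0)\cdots\epsilon(b_n)\chi(b_0,\ldots,b_n)$, where $\epsilon:E_n\to\{\pm1\}$. Let $\Omega_n$ be the number of classes.

The cube conjecture of M.~Las Vergnas states that $\Omega_n=1$ (see \cite{Bok}, \cite{dS}, \cite{LS}). It has been verified in small dimensions.

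\begin{theorem}
(J.~Bokowski, A.~Guedes de Oliveira, U.~Thiemann, A.~Veloso da Costa {\rm\cite{Bok}}) $\Omega_n=1$ for $n\le7$.
\end{theorem}

E.~Gioan and I.~P.~da Silva \cite{GS} gave a short proof. We determine what happens in large dimensions.

\begin{theorem}\label{main}
{\bf (Main theorem)} There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$.

{\rm(i)} There is a set $\mathcal G_n$ of at least $(1-e^{-cn})\binom{2^n}{n+1}$ bases such that every orientation class of $Q_n$ contains an orientation equal to $\chi_0$ on $\mathcal G_n$.

{\rm(ii)} There is a class all of whose members differ from $\chi_0$ on at least $(\frac14-o(1))^n\binom{2^n}{n+1}$ bases.

{\rm(iii)} We have
$$\left(\tfrac12-o(1)\right)^n\binom{2^n}{n}\le\log_2\Omega_n\le(n+1)\binom{2^n}{n}.$$
In particular, $\log_2\log_2\Omega_n=n^2-n\log_2n+O(n)$.
\end{theorem}

Thus the matroid forces the sign of almost every $\{\pm1\}$-determinant. Nevertheless the conjecture fails in every large dimension, and the logarithm of the number of classes equals the number of threshold functions up to a factor $2^{O(n)}$.

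An {\it oriented cube} is an oriented matroid on $E_n$ that contains the real signed circuits of the rectangles, and the real signed cocircuits of the hyperplanes $x_i=\pm1$ and $x_i=\pm x_j$ (see \cite{GS}). Da Silva conjectured that the real cube is the only oriented cube (\cite{LS}, Conjecture 2). In fact not even the underlying matroid is unique.

\begin{theorem}\label{cubes}
For large $n$ there are at least $2^{(1/2-o(1))^n\binom{2^n}{n}}$ oriented cubes with pairwise non-isomorphic underlying matroids.
\end{theorem}

For (i) we use hyperplanes with integer normals that contain so many vertices that the rectangles force the signs. Propagation of signs along rectangles is also the method of \cite{GS}. We show that such normals occur in every cell of the arrangement defined by $n+2$ random vertices, which excludes every wrong signing of their circuit.

For (ii) and (iii) we find many bases whose sign can be reversed alone, as in the mutations of J.-P.~Roudneff and B.~Sturmfels \cite{RS}. Our bases are at distance much less than $2^{-n}$ from a singular matrix, a scale that small ball estimates for a single row do not reach. We reach it in two stages, choosing first the rows of a nearly degenerate matrix and then one more column. We do not determine the exact exponential rate between the bounds (i) and (ii).

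\section{Relations between orientations, rectangles and flippable bases.}

We extend chirotopes, signed circuits and signed cocircuits to $\{\pm1\}^{n+1}=E_n\cup(-E_n)$ as odd functions, and use three standard facts \cite{OM}. The cocircuits of a hyperplane with basis $I$ are $Y(x)=\pm\chi(I,x)$. The circuit contained in a spanning set $b_0,\ldots,b_{n+1}$ has the signs
\begin{equation}\label{circ}
Z(b_l)=\pm(-1)^l\chi(b_0,\ldots,\widehat{b_l},\ldots,b_{n+1}).
\end{equation}
Circuits and cocircuits are {\it orthogonal}: the products $Z(x)Y(x)$ all vanish or take both signs.

Let $x^I$ be $x$ with the coordinates in $I$ negated. A {\it rectangle} is a circuit $\{x,x^I,x^J,x^{I\cup J}\}\subset E_n$, where $I,J\subset\{1,\ldots,n\}$ are disjoint and nonempty. Call an orientation {\it normalized} if every rectangle has the signs of the relation $x-x^I-x^J+x^{I\cup J}=0$. The next lemma is due to da Silva \cite{dS}; we include a proof.

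\begin{lemma}\label{norm}
For $n\ge3$, every class contains a normalized orientation.
\end{lemma}

\proof Let $\epsilon_j:E_n\to\{\pm1\}$ be the sum of a cocircuit of the facet $x_j=1$ and a cocircuit of the facet $x_j=-1$. For the signed circuit $Z$ of a rectangle, orthogonality gives
$$Z(x)Z(x^I)=-\epsilon_j(x)\epsilon_j(x^I),\qquad j\in J.$$
Taking for $J$ the complement of $I$, we see that $\omega(x,x^I)=\epsilon_j(x)\epsilon_j(x^I)$ does not depend on $j\notin I$. The product of $\omega$ around a cycle inside a facet is $1$. The two-dimensional faces lie in facets and generate the cycle space of the graph of the cube. Hence there is $\epsilon$ with $\omega(x,y)=\epsilon(x)\epsilon(y)$ on all edges, and then for all $x,y$ in a common facet. Reorient by $\epsilon$.
\QED

Up to signs, a relation $x+y=x'+y'$ in $\{\pm1\}^{n+1}$ is trivial or is a rectangle. So, for any cocircuit $Y$ of a normalized orientation, this relation implies that
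\begin{equation}\label{rect}
Y(x),\ Y(y),\ -Y(x'),\ -Y(y')\quad\mbox{all vanish or include both signs.}
\end{equation}

\begin{lemma}\label{forced}
Let $0\ne w\in\Z^{n+1}$ and $R\ge2\|w\|$. Partition the coordinates into blocks $G_1,G_2,G_3$, and put $\sigma_j(x)=\sum_{i\in G_j}w_ix_i$. Suppose that each $\sigma_j$ takes every even value in $[-3R,3R]$ on $\{\pm1\}^{n+1}$. Then every normalized orientation has a cocircuit equal to $\sgn\ip wx$ on
$$\mathcal C=\{x\in\{\pm1\}^{n+1}\mid\max_j|\sigma_j(x)|\le R\}.$$
\end{lemma}

\proof All values of $\sigma_j$ have the same parity, so they are even. The vectors with $\ip wx=0$ do not span, so some cocircuit $Y$ vanishes on all of them.

Suppose that $x,x'$ coincide on $G_j$ and have the same weighted sum $a$, $|a|\le3R$, over the other two blocks together. Then $Y(x)=Y(x')$. Indeed, replace their common block by one of sum $-a$. This gives zeros $y,y'$ of $Y$ with $x+y'=x'+y$, and (\ref{rect}) applies.

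For each $j$ and each even $a\in[-3R,3R]$, fix a sign vector on $G_j$ of sum $a$. Let $[a_1,a_2,a_3]$ be the vector composed of these, and put $f(a)=Y([a,0,0])$. Let $x\in\mathcal C$. Keeping its first block, replace the other two by the fixed vectors of sums $0$ and $\sigma_2(x)+\sigma_3(x)$. Then, keeping the second block, pass to $[\ip wx,0,0]$. Neither step changes $Y$, so $Y(x)=f(\ip wx)$. In the same way $Y([a,0,2])=f(a+2)$ for even $a$ with $0\le a\le 3R-2$.

By (\ref{rect}), the relation $[a,0,2]+[0,0,0]=[a,0,0]+[0,0,2]$ shows that $f(a)=f(2)$ implies $f(a+2)=f(2)$. Since $Y$ is odd, $Y(x)=f(2)\sgn\ip wx$ on $\mathcal C$. By Chebyshev's inequality $\mathcal C$ contains at least three quarters of the cube, whereas a hyperplane contains at most half. Therefore $f(2)\ne0$.
\QED

\begin{definition}
A basis $b_0,\ldots,b_n\in\{\pm1\}^{n+1}$ is flippable if there is $\tau\in\{\pm1\}^{n+1}$ such that the coordinates, in this basis, of every $\{\pm1\}$-vector other than $\pm b_0,\ldots,\pm b_n$ have the sign vector $\tau$ or $-\tau$.
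\end{definition}

This property is unchanged when some $b_i$ is negated. It implies that no $n$ of the vectors span a further $\{\pm1\}$-vector, so it is a signed strengthening of the property studied in \cite{Odl} and \cite{Ir}. Call two bases of $Q_n$ {\it adjacent} if they share exactly $n$ points.

\begin{lemma}\label{flip}
Let $n\ge3$.

{\rm(a)} A flippable basis of $Q_n$ is adjacent to at most $n+1$ flippable bases.

{\rm(b)} Let $\mathcal F$ be a family of pairwise non-adjacent flippable bases. Every alternating map $\chi:E_n^{n+1}\to\{0,\pm1\}$ equal to $\chi_0$ outside $\mathcal F$ is the chirotope of an oriented cube.
\end{lemma}

\proof (a) Suppose that $A\cup\{x_k\}$ is flippable for $k=1,2,3$. Rescale the $x_k$ to be congruent modulo the span of $A$. Fix $a\in A$, and let $t_k$ be its coefficient in $x_k-x_1$. In the basis $A\cup\{x_k\}$, the vector $x_l$ has coefficient $1$ at $x_k$ and $t_l-t_k$ at $a$. So for each $k$ the two numbers $t_l-t_k$, $l\ne k$, are nonzero and have the same sign. This fails for the middle one of $t_1,t_2,t_3$. Thus any $n$ points lie in at most two flippable bases.

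(b) We first check basis exchange. Let $B_1,B_2$ be in the support of $\chi$, and let $e\in B_1\setminus B_2$. Exchange in $Q_n$ gives a basis $B=B_1-e+f$ with $f\in B_2\setminus B_1$. If $B$ is not in the support, then $B\in\mathcal F$. Take any $x\in B_2\setminus B$. Then $x\notin B_1$, and $B_1-e+x=B-f+x$ is a basis of $Q_n$ adjacent to $B$. Hence it is in the support.

In (\ref{GP}) we may assume that all the points are distinct and, by symmetry, that $B=(F,p,q)\in\mathcal F$. The last two products involve only bases adjacent to $B$, so they are the same as for $\chi_0$. In the coordinates given by $B$ they are $\sgn(x_qy_p)$ and $-\sgn(x_py_q)$. These are nonzero and opposite, since $x_px_q$ and $y_py_q$ both have the sign $\tau_p\tau_q$. So $\chi$ is a chirotope.

A spanning set of $n+2$ points that contains a rectangle contains no flippable basis. By (\ref{circ}), the signed rectangles are unchanged. A hyperplane with more than $n$ points does not contain $n$ points of a flippable basis, so its cocircuits are unchanged as well.
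\QED

\section{Estimates for random $\{\pm1\}$-matrices.}

Random sign vectors and matrices have independent uniform entries, and dimensions are assumed to be large. The letters $c,C$ denote positive constants that may change from line to line. We write $(A;y)$ for the matrix $A$ with the row $y$ appended, and $A_{(i)}$ for $A$ with row $i$ deleted. The least of the $\min(p,N)$ singular values of a $p\times N$ matrix $A$ is denoted by $s(A)$. For an $(N-1)\times N$ matrix $A$, let $v(A)$ be a unit vector in its kernel.

We use the following known results.

\medskip
\noindent{\bf(F1)} There is $K\ge2$ such that a random sign matrix with at most $N$ rows and columns has norm at most $K\sqrt N$, except with probability $e^{-10N}$ (see, e.g., \cite{RV}).

\smallskip
\noindent{\bf(F2)} (\cite{RV}, Lemma 2.6.) There is $c>0$ such that, except with probability $e^{-cN}$, a random $(N-1)\times N$ sign matrix satisfies $\|Az\|\ge c\sqrt N$ for all unit $z$ within distance $c$ of a vector with at most $cN$ nonzero entries.

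\smallskip
\noindent{\bf(F3)} (A case of \cite{LTV}, Theorem 1.1.) If $B$ is a random $N\times N$ sign matrix and $S$ is a fixed matrix with entries in $[-1,1]$, then $\P(s(B+S)\le t)\le Ct\sqrt N+2e^{-cN}$ for $t\ge0$.

\smallskip
\noindent{\bf(F4)} (K.~Tikhomirov's bound on the threshold of the random normal; \cite{Tik}, proof of Theorem A.) For every $\delta>0$ there is $L$ with the following property. Put $r_0=2^{-n}e^{\delta n}$. Except with probability $r_0$, a random $(n-1)\times n$ sign matrix $A$ satisfies
\begin{equation}\label{tik}
\P_x\big(|\ip{v(A)}x|\le t\big)\le Lt\quad\mbox{for all }t\ge r_0,
\end{equation}
where $x$ is an independent random sign vector.
\medskip

The first lemma is a stable form of Odlyzko's theorem for short combinations. Its fourth moment argument is familiar from \cite{FKN}.

\begin{lemma}\label{sparse}
There is $\rho_0>0$ such that, except with probability $e^{-cn}$, a random $(n-1)\times n$ sign matrix $A$ has $\|A\|\le K\sqrt n$ and the following property. If the sign vector $y$ is not $\pm$ a row of $A$ and $|\ip{v(A)}y|\le e^{-n/2}$, then
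$$\|z(A;y)\|\ge\rho_0\sqrt n\,\|z\|$$
for all $z\in\R^n$ with at most $\rho_0n$ nonzero entries.
\end{lemma}

\proof Let $v=v(A)$, and let $g_1,\ldots,g_n$ be the columns of $A$. Fix $0\ne\xi\in\{0,\pm1\}^n$, say with $\xi_1=1$. Then
$$\sum_{l>1}v_l(g_l-\xi_lg_1)=-\ip v\xi g_1 .$$
If $|\ip v\xi|\le e^{-n/2}$, then $\|(v_l)_{l>1}\|\ge1/(2\sqrt n)$. So the square matrix with columns $g_l-\xi_lg_1$ has least singular value at most $2ne^{-n/2}$. By (F3), conditionally on $g_1$, this has probability at most $e^{-cn}$. For a small constant $\varepsilon>0$, a union bound excludes it for all $\xi$ with at most $\varepsilon n$ nonzero entries. Taking $\xi=(y\pm a_i)/2$, we get
\begin{equation}\label{ham}
\|y\pm a_i\|\ge2\sqrt{\varepsilon n}
\end{equation}
for every $y$ as in the statement and every row $a_i$. By (F1) we may also assume $\|A\|\le K\sqrt n$.

Let $z=(\beta,t)$ be a unit vector, so that $z(A;y)=\beta A+ty$. Suppose first that $\beta$ is within $\sqrt\varepsilon/(10K)$ of some $\pm te_i$. Then $|t|\ge1/2$, and (\ref{ham}) gives $\|\beta A+ty\|\ge\sqrt{\varepsilon n}/2$.

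For all other $z$, and a random sign vector $g$, the quantity
$$\E(\ip\beta g^2-t^2)^2=(\|\beta\|_2^2-t^2)^2+2(\|\beta\|_2^4-\|\beta\|_4^4)$$
is bounded below by a positive constant. Indeed, $\|\beta\|_4^4\le\|\beta\|_2^2\|\beta\|_\infty^2$, so a small value would make $t^2$, $\|\beta\|_2^2$ and $\|\beta\|_\infty^2$ all close to $1/2$. Since $\E\ip\beta g^8\le C$, the Cauchy--Schwarz inequality gives a constant $c_1>0$ with
$$\P\big(\big||\ip\beta g|-|t|\big|\ge c_1\big)\ge c_1 .$$
Apply this to the $n$ columns. For fixed $z$, Hoeffding's inequality gives
$$\min_{y\in\{\pm1\}^n}\|\beta A+ty\|\ge\sqrt{c_1^3n/2}$$
except with probability $e^{-c_1^2n/2}$. The minimum is a $(K+1)\sqrt n$-Lipschitz function of $z$. The vectors $z$ under consideration with at most $\rho_0n$ nonzero entries have a sufficiently fine net of size $\binom n{\lfloor\rho_0n\rfloor}C^{\rho_0n}$. For small $\rho_0$, a union bound completes the proof.
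\QED

Fix $\rho>0$ smaller than $\rho_0/(10K)$ and than the constant in (F2), and put $\gamma=\rho^2/3$. A unit vector $z\in\R^N$ is {\it spread} if at least $\rho N$ coordinates satisfy $|z_i|\ge\rho/\sqrt N$. A unit vector that is not spread is within $\rho$ of its restriction to fewer than $\rho N$ coordinates.

A spread vector has at least $\rho N/2$ {\it moderate} coordinates, meaning that $\rho\le\sqrt N|z_i|\le\sqrt{2/\rho}$. These coordinates alone give
\begin{equation}\label{smallt}
\dist(tz,\Z^N)\ge\gamma t\quad\mbox{for }0\le t\le\gamma\sqrt N .
\end{equation}
Call $z$ {\it $(\mu,D)$-generic} if it is spread and $\dist(tz,\Z^N)\ge\mu\sqrt N$ for $\gamma\sqrt N\le t\le D$. We use these conditions through the inequality
\begin{equation}\label{cos}
\big|\E e^{i\pi\ip\zeta x}\big|=\prod_l|\cos\pi\zeta_l|\le\exp\big(-\dist(\zeta,\Z^N)^2\big).
\end{equation}

The next lemma is the level set argument of M.~Rudelson and R.~Vershynin \cite{RV}. We repeat it because we need a smaller exceptional probability.

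\begin{lemma}\label{lcd}
There are $\mu,c_0\in(0,1/2)$ such that a random $p\times N$ sign matrix $G$, $N-2\le p\le N$, has the following property except with probability $e^{-5N}$. For every $D\le e^{c_0N}$, every spread $z$ with $D\|Gz\|\le\mu N$ is $(\mu,D)$-generic.
\end{lemma}

\proof Put $\lambda=\mu\sqrt N$ and $c_0=\mu^2$. In this proof the constants $C$ do not depend on $\mu$. For spread $z$, let $t(z)$ be the least $t\ge\gamma\sqrt N$ with $\dist(tz,\Z^N)\le\lambda$. For $T=2^k\gamma\sqrt N\le e^{c_0N}$, $k\ge 0$, let $\Sigma_T$ be the set of vectors $t(z)z$ with $T\le t(z)\le2T$. If the property fails, then $\|G\zeta\|\le\mu N$ for some $T$ and some $\zeta\in\Sigma_T$.

Every point of $\Sigma_T$ is within $\lambda$ of an integer point of norm at most $2T+\lambda$. Hence $\Sigma_T$ contains a $2\lambda$-net of size at most $(CT/\sqrt N)^N$. For $\zeta\in\Sigma_T$ and a row $g$ of $G$, (\ref{smallt}) and (\ref{cos}) give
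$$\E e^{-\pi\ip g\zeta^2/(4\lambda^2)}=\lambda\int_\R e^{-\pi\lambda^2t^2}\prod_l\cos(\pi t\zeta_l)\,dt\le\frac{C\lambda}T+2e^{-\lambda^2}\le\frac{C\lambda}T .$$
By Markov's inequality, $\P(\|G\zeta\|\le(1+2K)\mu N)\le C^N(\lambda/T)^p$. Summing over the net and over $T$, and using (F1), we bound the failure probability by $e^{-10N}+C^N\mu^{N-2}$. Choose $\mu$ small.
\QED

\begin{lemma}\label{llt}
For every $\nu>0$ there is $c(\nu)>0$ such that the following holds for $N\le D\le e^{c(\nu)N}$ and a random sign vector $x\in\R^N$.

{\rm(a)} If all unit vectors of a plane $\Pi$ are $(\nu,D)$-generic and $\theta\ge1/D$, then the projection of $x$ to $\Pi$ has length at most $\theta$ with probability at most $C\theta^2$.

{\rm(b)} Let $z$ be $(\nu,D)$-generic. Let $I$ contain each index with $|z_i|\le N^{-1/4}$ independently with probability $1/6$, and no other indices. With probability $1-o(1)$ we have $\|z_I\|\ge\gamma/3$ and
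\begin{equation}\label{fourier}
\int_{-D}^D\Big|\prod_{i\in I}\cos(\pi tz_i)-e^{-\pi^2t^2\|z_I\|^2/2}\Big|\,dt=o(1).
\end{equation}

{\rm(c)} If $z$ is $(\nu,D)$-generic and $D^{-1/2}\le\eta\le1$, then $\P(0<\ip zx<\eta)\ge c\eta$.
\end{lemma}

\proof (a) By Esseen's inequality, (\ref{smallt}) and (\ref{cos}), the probability is at most
$$C\theta^2\int_{\zeta\in\Pi,\ \|\zeta\|\le1/\theta}\big(e^{-\gamma^2\|\zeta\|^2}+e^{-\nu^2N}\big)\,d\zeta\le C\theta^2 .$$

(b) With probability $1-o(1)$, the set $I$ contains at least $\rho N/18$ moderate coordinates. Then $\|z_I\|\ge\gamma/3$, and $\dist(tz_I,\Z^I)\ge\gamma t/3$ for $t\le\gamma\sqrt N$.

At most $\sqrt N$ indices have $|z_i|>N^{-1/4}$. So for fixed $t\in[\gamma\sqrt N,D]$, Hoeffding's inequality gives $\dist(tz_I,\Z^I)^2\ge\nu^2N/8$, except with probability $e^{-c\nu^4N}$. If $c(\nu)$ is small, a union bound over a $1$-net gives $\dist(tz_I,\Z^I)\ge\nu\sqrt N/3$ on the whole interval. By (\ref{cos}), the range $|t|>\log N$ contributes $o(1)$ to (\ref{fourier}). For $|t|\le\log N$ the integrand is $O(t^4N^{-1/2})$ by Taylor's formula.

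(c) Fix $I$ as in (b), and a smooth nonzero function $f:\R\to[0,1]$ supported in $(0,1)$. For real $a$, Fourier inversion gives
$$\E f\Big(\frac{\ip{z_I}{x_I}+a}\eta\Big)=\frac\eta2\int_\R\widehat f\Big(\frac{\eta t}2\Big)e^{i\pi ta}\prod_{l\in I}\cos(\pi tz_l)\,dt .$$
Replace $\ip{z_I}{x_I}$ by a centered Gaussian variable of the same variance. By (\ref{fourier}) and the decay of $\widehat f$, this changes the expression by $o(\eta)+O((\eta D)^{-2})=o(\eta)$. So the expression is at least $c\eta$ for $|a|\le2$. The sum over the coordinates outside $I$ lies in $[-2,2]$ with probability at least $3/4$.
\QED

\section{Proof of the Main Theorem.}

The proof has four steps. Step 1 gives the rigidity, Steps 2 and 3 produce flippable bases, and Step 4 collects the consequences.

\subsection{Step 1: almost every circuit has forced signs.}

In this step $N=n+1$.

\begin{lemma}\label{step1}
Except with probability $e^{-cn}$, random sign vectors $b_0,\ldots,b_N\in\R^N$ have the following property. Any $N$ of them are independent, and their circuit has the real signs in every normalized orientation.
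\end{lemma}

\proof Put $\nu=\mu/500$, $\varepsilon=\rho^2/100$ and $\kappa=e^{-\delta N}$, where $4\delta=\min(c_0,c(\nu),0.01)$. Let $A_{ij}$ be the matrix with rows $b_l$, $l\ne i,j$. By (F2), (F3), Lemma \ref{lcd} and Hoeffding's inequality, we may assume that
\begin{itemize}
\item any $N$ of the vectors form a matrix with least singular value at least $\kappa$;
\item each $A_{ij}$ has the property of Lemma \ref{lcd}, and every unit $z$ with $\|A_{ij}z\|\le1$ is spread;
\item $|\ip{v(A_{ij})}{b_l}|\le\varepsilon\sqrt N$ for $l=i,j$.
\end{itemize}
Let $\sum u_lb_l=0$ be the real dependence. Suppose that a normalized orientation gives the circuit signs $Z_l=Z(b_l)$ with $Z\ne\pm\sgn u$. We shall find a cocircuit $Y$ with $Y(b_l)=Z_l$ for all $l$, contradicting orthogonality.

\medskip
{\it Choice of an integer normal.} Take $i,j$ with $Z_iu_i>0>Z_ju_j$. Put $A=A_{ij}$ and $v=\pm v(A)$. Since $u_i\ip v{b_i}+u_j\ip v{b_j}=0$, the sign of $v$ can be chosen so that $Z_l\ip v{b_l}\ge\kappa$ for both $l=i$ and $l=j$. Let $h$ solve $\ip h{b_l}=Z_l$ for $l\ne j$, so that $\|h\|\le\sqrt N/\kappa$. Let $\Gamma$ be a standard Gaussian vector, and obtain $w\in\Z^N$ by rounding the coordinates of
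$$\kappa^{-3}v+4N^{3/2}h+N\Gamma$$
to the nearest integers.

\v Sid\'ak's inequality \cite{Sid} says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the event $\mathcal S$ that $|\ip\Gamma{b_l}|\le3\sqrt N$ for all $l$ has probability at least $0.997^{N+1}\ge e^{-N/200}$. On $\mathcal S$ we have $\|\Gamma\|\le3N/\kappa$, and
\begin{equation}\label{w}
\|w-\kappa^{-3}v\|\le\frac{8N^2}{\kappa},\qquad\|Aw\|\le8N^2,\qquad Z_l\ip w{b_l}\ge N\ \mbox{ for all }l.
\end{equation}
In particular $z=w/\|w\|$ is spread. Lemma \ref{lcd} gives $\dist(\theta w,\Z^N)\ge\mu\sqrt N$ for $\gamma\sqrt N/\|w\|\le\theta\le\mu/(8N)$.

Now fix $\theta\in[\mu/(8N),1/2]$, and do not condition on $\mathcal S$. The integer $k=\min(\lfloor N/10\rfloor,\lfloor1/(2\theta)\rfloor)$ satisfies $\mu/100\le k\theta\le1/2$. Hence the set $U$ of integers $m$ with $\dist(\theta m,\Z)<\mu/200$ is disjoint from $U+k$. The laws of $w_l$ and $w_l-k$ are within $k/N\le1/10$ in total variation, so $\P(w_l\in U)\le0.55$. The coordinates of $w$ are independent. Thus at least $N/4$ of them lie outside $U$, except with probability $e^{-0.08N}$.

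Take a union bound over a $\kappa^3$-net of values of $\theta$. Since $\kappa^{-3}e^{-0.08N}<e^{-N/200}$, some outcome in $\mathcal S$ has $\dist(\theta w,\Z^N)\ge\mu\sqrt N/400-2$ for all $\theta\in[\mu/(8N),1/2]$. Fix this $w$. It satisfies (\ref{w}), and $z$ is $(\nu,\|w\|/2)$-generic.

\medskip
{\it Choice of the blocks.} Give each coordinate an independent uniform label in $\{1,2,3\}\times\{0,1\}$. Let $G_m$ consist of the coordinates with first label $m$. Let $I_m\subset G_m$ consist of the coordinates $k$ with label $(m,0)$ and $|z_k|\le N^{-1/4}$. Put $R=\varepsilon\sqrt N\|w\|$, so that $|\ip w{b_l}|\le2R$ for all $l$. By Lemma \ref{llt}(b) and Hoeffding's inequality, we can fix the labels so that each $I_m$ satisfies the conclusions of Lemma \ref{llt}(b) with $D=\|w\|/2$, and
\begin{equation}\label{blocks}
\sum_{k\in G_m\setminus I_m}|w_k|\ge\frac{\rho^2\sqrt N\|w\|}7>4R,\qquad|\sigma_m(b_l)|\le\frac{2R}3+N^{1/4}\|w\|<R-1 .
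\end{equation}

Let $a$ be an integer with $|a|\le2\|w\|$ and $a\equiv\sum_{k\in I_m}w_k\pmod2$. For a random sign vector $x$, (\ref{fourier}) gives
$$\P\Big(\sum_{k\in I_m}w_kx_k=a\Big)=\int_{-1/2}^{1/2}\cos(\pi\theta a)\prod_{k\in I_m}\cos(\pi\theta w_k)\,d\theta=\frac{2\varphi(a/\|w\|)+o(1)}{\|w\|},$$
where $\varphi$ is the centered normal density of variance $\|z_{I_m}\|^2\in[\gamma^2/9,1]$. This is positive, so every such $a$ is a signed sum over $I_m$.

In each block add $1$, if necessary, to one coordinate of $w$ outside $I_m$, so that the sum of the weights in the block is even. Call the result $w'$. Change the signs on $G_m\setminus I_m$ one at a time. By (\ref{blocks}), the signed sums of $w'$ over this set come within $\|w\|+1$ of any given even number in $[-3R,3R]$. The remainder has the right parity, and is a signed sum over $I_m$.

Thus Lemma \ref{forced} applies to $w'$. By (\ref{blocks}) all the $b_l$ lie in $\mathcal C$, and by (\ref{w}) we have $\sgn\ip{w'}{b_l}=Z_l$. This gives the required cocircuit.
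\QED

\subsection{Step 2: $n+1$ vectors close to one hyperplane of $\R^n$.}

In Steps 2 and 3, $\delta$ is an arbitrary sufficiently small positive number, and constants may depend on it. Put
$$r_0=2^{-n}e^{\delta n},\qquad r=2^{-n}e^{2\delta n}.$$
Call an $n\times n$ sign matrix $B$ {\it $\kappa$-good} if $s(B)\ge\kappa r$ and each matrix $A=B_{(i)}$ satisfies $s(A)\ge\kappa$, the bound (\ref{tik}), and the conclusions of Lemma \ref{sparse}.

If $A$ is an $(n-1)\times n$ matrix with $s(A)\ge\kappa$, and $v$ is a unit vector with $\|Av\|\le2r$, then
\begin{equation}\label{close}
\min_\pm\|v\pm v(A)\|\le4r/\kappa .
\end{equation}
In particular, for such $A$, $\kappa\le1$ and a sign vector $b$,
\begin{equation}\label{row}
s((A;b))\le2r\quad\mbox{implies}\quad|\ip{v(A)}b|\le5r\sqrt n/\kappa .
\end{equation}

\begin{lemma}\label{step2}
With probability at least $r^2/(30n)$, a random $(n+1)\times n$ sign matrix $M$ has $s(M)\le2r$, and all the matrices $M_{(i)}$ are $n^{-10}$-good.
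\end{lemma}

\proof We first show that, for $\kappa\in\{n^{-4},n^{-10}\}$ and a random $n\times n$ sign matrix $B$,
\begin{equation}\label{bad}
\P\big(s(B)\le2r,\ B\mbox{ is not $\kappa$-good}\big)\le Cn^3\kappa r .
\end{equation}
If $s(B)\le t$, then some column $j$ has scalar product at most $t\sqrt n$, in absolute value, with the unit normal to the other columns. By (F4), this gives $\P(s(B)<\kappa r)\le n(r_0+L\kappa r\sqrt n)$.

If $s(B_{(i)})<\kappa$, then the same inequality holds after column $j$ is deleted from $B_{(i)}$, and the latter event depends only on the other columns. So (F3) and (F4) give
$$\P\big(s(B)\le2r,\ \min_is(B_{(i)})<\kappa\big)\le n\big(r_0+2Lr\sqrt n\cdot Cn^{3/2}\kappa\big).$$
The bound (\ref{tik}) fails for some $B_{(i)}$ with probability at most $nr_0$. In the remaining case some $B_{(i)}$ violates only Lemma \ref{sparse}. Exposing row $i$ last and using (\ref{row}), we bound the probability of this case by $ne^{-cn}\cdot5Lr\sqrt n/\kappa$. This proves (\ref{bad}).

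Write $B=(A;x)$. Condition on the first $n-2$ rows, and choose a plane orthogonal to them. Divide the lines of this plane into at most $4\sqrt n/r$ sectors of angle at most $r/\sqrt n$, and assign the zero vector to one of the sectors. The projections of the last two rows are independent and identically distributed. So they fall into the same sector with probability at least $r/(4\sqrt n)$. In that case some unit $v$ has $Av=0$ and $|\ip vx|\le r$. By (\ref{bad}),
$$\P\big(B\mbox{ is $n^{-4}$-good},\ |\ip{v(A)}x|\le r\big)\ge r/(5\sqrt n).$$
Let $M=(B;x')$. Given $A$, the rows $x$ and $x'$ are independent. The Cauchy--Schwarz inequality therefore shows that the event
$$\mathcal E=\{B\mbox{ is $n^{-4}$-good},\ s(M)\le2r\}$$
has probability at least $r^2/(25n)$.

For $i\le n$, expose $M_{(i)}$ first and row $i$ last. On $\mathcal E$, both $s(M_{(i)})$ and $s(B)$ are at most $2r$. Apply (\ref{bad}) to $M_{(i)}$, and then (\ref{row}) and (\ref{tik}) to its submatrix $B_{(i)}$. We get
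$$\P\big(\mathcal E,\ M_{(i)}\mbox{ is not $n^{-10}$-good}\big)\le Cn^{-7}r\cdot5Ln^{9/2}r .$$
The sum over $i$ is $o(r^2/n)$.
\QED

\subsection{Step 3: the last column.}

\begin{lemma}\label{step3}
The rows of a random $(n+1)\times(n+1)$ sign matrix form a flippable basis with probability at least $(\frac14-o(1))^n$.
\end{lemma}

\proof Let $M$ be as in Lemma \ref{step2}, with rows $m_i$, and put $\kappa=n^{-10}$. Require also that the transposes of $M$ and of all the matrices $(M;y)$, $y\in\{\pm1\}^n$, have the property of Lemma \ref{lcd}. This discards a set of matrices $M$ of probability at most $(2^n+1)e^{-5n}=o(r^2/n)$. We fix such an $M$ and append a random column $g$.

\medskip
{\it Structure of $M$.} Let $u$ be a unit vector with $uM=0$. Let $v_{ij}$ be the unit normal to the rows other than $m_i,m_j$. Then $u_i\ip{v_{ij}}{m_i}=-u_j\ip{v_{ij}}{m_j}$. By goodness and (\ref{row}), both scalar products have absolute values in $[\kappa r,5r\sqrt n/\kappa]$. Hence
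\begin{equation}\label{umin}
\min_i|u_i|\ge n^{-22}.
\end{equation}
Let $v\in\R^n$ and $q\in\R^{n+1}$ be unit singular vectors of $M$ belonging to $s(M)$. Thus $q\perp u$ and $\|qM\|=\|Mv\|=s(M)\le2r$. All the other singular values of $M$ are at least $\kappa$.

Call a sign vector $y\in\R^n$, other than the vectors $\pm m_i$, {\it near} if $|\ip vy|\le e^{7\delta n}r$, and {\it far} otherwise. Let $A$ consist of any $n-1$ rows of $M$. By (\ref{close}), every near $y$ satisfies
$$|\ip{v(A)}y|\le2e^{7\delta n}r\le e^{-n/2}.$$
So (\ref{tik}) shows that there are at most $Ce^{9\delta n}$ near vectors.

For near $y$, every unit $z$ with $\|z(M;y)\|\le1$ is spread. Otherwise $z$ is within $\rho$ of its restriction $z_T$ to a set $T$ of at most $\rho_0n$ coordinates. Since $\|(M;y)\|\le2K\sqrt n$, we get
$$\|z_T(M;y)\|\le1+2K\rho\sqrt n<\rho_0\sqrt n\|z_T\| .$$
This contradicts Lemma \ref{sparse} for a matrix $A$ obtained from $M$ by deleting two rows outside $T$. In the same way, every unit $z$ with $\|zM\|\le1$ is spread; here one of the deleted rows serves as $y$.

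Put $D=e^{c_2n}$, where $c_2=\min(c_0,c(\mu))$ does not depend on $\delta$. By Lemma \ref{lcd}, all unit vectors in the following planes are $(\mu,D)$-generic: the plane $\Pi$ spanned by $u$ and $q$, and, for each near $y$, the left kernel $\Pi_y$ of $(M;y)$.

For any $y$, let $\beta_y$ be the solution of $\beta_yM=y$ orthogonal to $u$. Then $(u,0)$ and $(\beta_y,-1)$ form an orthogonal basis of $\Pi_y$.

\medskip
{\it Choice of $g$.} Put $\eta=e^{-10\delta n}$ and $\theta=e^{-6\delta n}$. We may assume $20\delta\le c_2$, so that $\eta\ge D^{-1/2}$. We require that
\begin{equation}\label{g1}
0<\ip ug<\eta,\qquad|\ip qg|\ge\theta,
\end{equation}
and that, for all near $y$ and $y_0=\pm1$,
\begin{equation}\label{g2}
|y_0-\ip{\beta_y}g|\ge n^{22}\eta\sqrt{1+\|\beta_y\|^2}.
\end{equation}
By Lemma \ref{llt}(c), the first condition in (\ref{g1}) holds with probability at least $c\eta$. Suppose that it holds. If the second condition fails, then the projection of $g$ to $\Pi$ has length at most $2\theta$. If (\ref{g2}) fails, then the projection of $(g,y_0)$ to $\Pi_y$ has length at most $2n^{22}\eta$. By Lemma \ref{llt}(a), all the requirements hold with probability at least
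$$c\eta-C\theta^2-Ce^{9\delta n}n^{44}\eta^2\ge c\eta/2 .$$

\medskip
{\it The basis is flippable.} Since $\ip ug\ne0$, the vectors $(m_i,g_i)$ form a basis. In this basis a sign vector $(y,y_0)$ has the coordinates
\begin{equation}\label{coord}
\beta_y+\frac{y_0-\ip{\beta_y}g}{\ip ug}\,u .
\end{equation}
Whenever (\ref{g2}) holds, (\ref{umin}) shows that the second term strictly dominates the first in every coordinate. The sign vector is then $\pm\sgn u$. This covers the near vectors.

If $y$ is far, the singular value decomposition gives $\|\beta_y-\alpha q\|\le\sqrt n/\kappa$ with $|\alpha|=|\ip vy|/s(M)\ge e^{7\delta n}/2$. By (\ref{g1}),
$$|y_0-\ip{\beta_y}g|\ge|\alpha|\theta/2,\qquad\sqrt{1+\|\beta_y\|^2}\le2|\alpha| .$$
So (\ref{g2}) holds for far vectors too.

The only remaining sign vectors, apart from the basis vectors and their negatives, are $\pm(m_i,-g_i)$. Their coordinates are $\pm(e_i-2g_iu/\ip ug)$. By (\ref{umin}) and (\ref{g1}), the sign vector is again $\pm\sgn u$.

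The probability of a flippable basis is therefore at least $cr^2\eta/n=c\,4^{-n}e^{-6\delta n}/n$. Since $\delta$ can be arbitrarily small, the lemma follows.
\QED

\subsection{Step 4: conclusion.}

{\it Part} (i). Let $N=n+1$, and take independent random sign vectors $b_1,\ldots,b_{2N}\in\R^N$. With probability at least $1-Ne^{-cn}$, all the tuples $(b_k,\ldots,b_{k+N})$, $1\le k\le N$, have the property of Lemma \ref{step1}. Fix $b_{N+1},\ldots,b_{2N}$ for which the conditional probability is at least as large. Let $\mathcal G_n$ be the set of bases of $Q_n$ given, up to order and signs, by the successful choices of $b_1,\ldots,b_N$. Then
$$|\mathcal G_n|\ge(1-Ne^{-cn})\frac{2^{nN}}{N!}\ge(1-Ne^{-cn})\binom{2^n}{N}.$$

By Lemma \ref{norm}, every class contains a normalized orientation $\chi$. The product $\chi\chi_0$ depends only on the underlying basis. By (\ref{circ}), it is constant on the $N$-element subsets of any tuple having the property of Lemma \ref{step1}. So on all of $\mathcal G_n$ it equals its value at $b_{N+1},\ldots,b_{2N}$. Therefore $\chi$ or $-\chi$ agrees with $\chi_0$ on $\mathcal G_n$. After decreasing $c$, this is (i).

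\medskip
{\it Part} (ii). By Lemmas \ref{step3} and \ref{flip}(a), there is a family $\mathcal F$ of pairwise non-adjacent flippable bases with
$$|\mathcal F|\ge\left(\tfrac14-o(1)\right)^n\binom{2^n}{n+1}=\left(\tfrac12-o(1)\right)^n\binom{2^n}{n}.$$
Give these bases independent random signs, and keep $\chi_0$ elsewhere. By Lemma \ref{flip}(b), the result is always an orientation of $Q_n$. It differs from any given orientation on fewer than $|\mathcal F|/4$ bases with probability at most $e^{-|\mathcal F|/8}$. The class of $\chi_0$ has at most $2^{2^n+1}$ members. So some outcome differs from each of them on at least $|\mathcal F|/4$ bases, and its class satisfies (ii).

\medskip
{\it Part} (iii). The same construction gives $\log_2\Omega_n\ge|\mathcal F|-2^n-1$, which is the lower bound.

The upper bound is a standard count by contractions of rank two. Order $E_n$. For an $(n-1)$-element set $F$, let $k=k(F)$ be the number of points that come after all the points of $F$. A chirotope is determined by the restrictions of the maps $\chi(F,\cdot,\cdot)$ to these points. Each restriction is zero or a chirotope of rank two. So it is realized by plane vectors that are zero or have arguments in $(\pi/k)\Z$, and there are at most $(2k+1)^k\le2^{(n+1)k}$ possibilities for it. Since $\sum_Fk(F)=\binom{2^n}n$, the upper bound follows. This proves Theorem \ref{main}.

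\medskip
Finally, assign the value $0$ to an arbitrary subfamily of $\mathcal F$, and keep $\chi_0$ elsewhere. Lemma \ref{flip}(b) gives $2^{|\mathcal F|}$ oriented cubes with distinct underlying matroids. An isomorphism class contains at most $(2^n)!$ of these matroids. This proves Theorem \ref{cubes}.
\QED

\end{document}
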